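# The Worst-Case Degeneracy of Equivariant Symmetry Breaking Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can break the symmetry of its input if it is also given an element of a symmetry breaking set (SBS). Xie and Smidt choose this set from the symmetry of the input alone. They measure its redundancy by its degeneracy, the number of elements which must be sent to the same output. We ask how large the least possible degeneracy can be when the group permutes $n$ points. For nilpotent groups, which include the symmetry groups of binary trees, we show that the answer is exactly $2^{\lfloor n/4\rfloor+\lfloor n/16\rfloor+\lfloor n/64\rfloor+\cdots}$ for every $n$. For the symmetric group, the answer lies between $2^{n/3-O(\log n)}$ and $2^{n/2}$. In group theoretic terms, every normal subgroup of a permutation group of degree $n$ has a complement in a subgroup of index at most $2^{n/2}$, and an exponential index is sometimes necessary. The same upper bounds hold for exact partial symmetry breaking. Finally, we give $n$-vertex graphs whose least degeneracy is $2^{n/4}$.

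## 1 Introduction

The output of an equivariant function keeps every symmetry of its input (Smidt et al., 2021). This is an obstacle whenever a network must choose one of several equivalent answers, such as one of two interchangeable vertices of a graph.

Xie & Smidt (2024) remove the obstacle with an extra input drawn from a symmetry breaking set. Their set depends only on the symmetry group $S$ of the input, which forces it to be closed under the normalizer of $S$. They prove that a set with no redundancy exists exactly when $S$ has a complement in its normalizer, and they decide this for the point groups. Lawrence et al. (2025) instead let the set depend on the whole input. This always removes the redundancy, but it requires a canonicalization.

How much can be lost by knowing only the symmetry? In this work we study this question for permutation groups, the setting of networks on sets, graphs and trees. Let
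$$\nu(n)=\lfloor n/4\rfloor+\lfloor n/16\rfloor+\lfloor n/64\rfloor+\cdots=n/3-O(\log n).$$
Our results for $G\le\mathrm{Sym}(n)$ are the following.

1. **Exponential lower bound:** Some symmetry forces degeneracy at least $2^{\nu(n)}$, both when $G=\mathrm{Sym}(n)$ and when $G$ is its Sylow 2-subgroup.
2. **Exact worst case:** If $G$ is nilpotent, degeneracy $2^{\nu(n)}$ always suffices.
3. **Universal upper bound:** For every $G$, degeneracy $2^{n/2}$ always suffices. A random ordering of the points, by comparison, has degeneracy $n!/|S|$.

We do not determine the exact exponent for $\mathrm{Sym}(n)$. Limitations are collected in Appendix A.

Section 2 sets up the problem. Sections 3 and 4 state the results for fully and partially broken symmetry, and Section 5 describes the construction behind the upper bounds. Section 6 compares with earlier work and Section 7 gives examples. The proofs are in Appendix B.

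**Notation and background:** Groups are finite and logarithms have base 2. A *base* of a permutation group is a set of points whose pointwise stabilizer is trivial. Products of vectors in $\mathbb F_2^m$ are taken coordinatewise.

## 2 The degeneracy problem

We recall the definitions of Xie & Smidt (2024).

**Definition 2.1 (Equivariant SBS).** Let $S\le G$. A $G$-equivariant SBS for $S$ is a nonempty subset $B$ of a $G$-set which is closed under $N_G(S)$ and on which $S$ acts freely. Its degeneracy is $\mathrm{Deg}_S(B)=|B/S|$.

For a normal subgroup $S$ of a group $N$, put
$$\delta(N,S)=\min\{[N:HS]\;:\;H\le N,\ H\cap S=1\}.$$
This is the least index of a subgroup of $N$ in which $S$ has a complement.

Take $N=N_G(S)$. Each $N$-orbit in an equivariant SBS has the form $N/H$ with $H\cap S=1$, and it splits into $[N:HS]$ orbits of $S$. Conversely, each such $N/H\subseteq G/H$ is an equivariant SBS. Hence the least degeneracy is $\delta(N_G(S),S)$. This restates the complement criterion of Xie and Smidt.

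**Problem:** How large can $\delta(N_G(S),S)$ be for $S\le G\le\mathrm{Sym}(n)$?

We will use four elementary rules.

**Lemma 2.2.** *Let $S\trianglelefteq N$.*

*(a) If $b$ lies in an $N$-set and $\mathrm{Stab}_S(b)=1$, then $\delta(N,S)\le|\mathrm{Orb}_N(b)|/|S|$.*

*(b) If $M\le N$, then $\delta(N,S)\le[N:MS]\,\delta(M,M\cap S)$. If also $S\le M$, then $\delta(M,S)\le\delta(N,S)$.*

*(c) If $\pi$ is a homomorphism on $N$, then $\delta(N,S)\le\delta(\pi N,\pi S)\,\delta(N,S\cap\ker\pi)$.*

*(d) If $\ker\pi\cap\ker\pi'=1$, then $\delta(N,S)\le\delta(\pi N,\pi S)\,\delta(\pi'N,\pi'(S\cap\ker\pi))$.*

See Appendix B.1 for a proof.

## 3 Fully broken symmetry

### 3.1 A symmetry which is expensive to break

Let $W(m)$ be the Sylow 2-subgroup of $\mathrm{Sym}(m)$. It is trivial for $m\le1$. Otherwise it equals $\mathbb F_2^h\rtimes W(h)$ with $h=\lfloor m/2\rfloor$. Here $\mathbb F_2^h$ swaps points within $h$ disjoint pairs, $W(h)$ permutes the pairs, and a leftover point is fixed. When $m$ is a power of 2, this is the symmetry group of the complete binary tree with $m$ leaves.

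For a word in $\mathbb F_2^m$, let $u_i$ be its first entry on the $i$th pair and $v_i$ the sum of its two entries there. Then $b\in\mathbb F_2^h$ acts by $(u,v)\mapsto(u+bv,v)$.

**Definition 3.1.** For $m\le 1$, let $C(m)=C'(m)=\mathbb F_2^m$. For $m\ge2$, let
$$C(m)=\{v=0,\ u\in C'(h)\},\qquad C'(m)=\{v\in C(h)\},$$
with no condition on a leftover coordinate.

By induction, both subspaces are $W(m)$-invariant. So $C(\lfloor n/2\rfloor)$ is a normal subgroup of $W(n)$.

**Theorem 3.2.** *Let $S=C(\lfloor n/2\rfloor)$ and $W(n)\le G\le\mathrm{Sym}(n)$. Every $G$-equivariant SBS for $S$ has degeneracy at least $2^{\nu(n)}$.*

See Appendix B.2 for a proof. Choosing one point from every pair breaks $S$, but it also breaks every product of swaps outside $S$. The intuition for the theorem is that an object can keep $2^a$ of these products only by giving up a factor $2^a$ of its symmetry under permutations of the pairs.

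### 3.2 Nilpotent groups

No nilpotent permutation group does worse than this example.

**Theorem 3.3.** *If $S\trianglelefteq N\le\mathrm{Sym}(n)$ and $N$ is nilpotent, then $\delta(N,S)\le2^{\nu(n)}$. Consequently, the maximum over all nilpotent $G\le\mathrm{Sym}(n)$ and all $S\le G$ of the least degeneracy is exactly $2^{\nu(n)}$.*

The proof is in Appendix B.5. For binary trees with $4$, $16$, $64$ and $256$ leaves, the worst cases are $2$, $2^5$, $2^{21}$ and $2^{85}$.

### 3.3 Arbitrary groups

**Theorem 3.4.** *If $S\trianglelefteq N\le\mathrm{Sym}(n)$, then $\delta(N,S)\le2^{n/2}$. Consequently, for all $S\le G\le\mathrm{Sym}(n)$ there is a $G$-equivariant SBS for $S$ of degeneracy at most $2^{n/2}$.*

The proof, in Appendix B.6, does not use the classification of finite simple groups. Together with Theorem 3.2, it shows that knowing only the symmetry costs $\Theta(n)$ extra random bits in the worst case.

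## 4 Partially broken symmetry

Suppose the output keeps a subgroup $K\le S$. Let $N_G(S,K)$ consist of the elements of $N_G(S)$ which conjugate $K$ to one of its $S$-conjugates. An *exact $G$-equivariant $K$-partial SBS* is a nonempty subset $P$ of a $G$-set, closed under $N_G(S,K)$, in which every stabilizer in $S$ is an $S$-conjugate of $K$. Its degeneracy is $|P|/[S:K]$.

Xie and Smidt give an example where insisting on exactness makes the set larger. Exactness does not affect our worst-case bounds.

**Corollary 4.1.** *For all $K\le S\le G\le\mathrm{Sym}(n)$ there is an exact $G$-equivariant $K$-partial SBS of degeneracy at most $2^{n/2}$. If $G$ is nilpotent, there is one of degeneracy at most $2^{\nu(n)}$.*

See Appendix B.7 for a proof.

## 5 Constructing SBSs

By Lemma 2.2(a), we want an object which breaks $S$ and has few images under $N$. We start from a base of $S$ which is spread as evenly as possible.

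A *tree* on an $n$-set $\Omega$ is a chain of successively coarser partitions $\Sigma_0,\Sigma_1,\dots$, from the singletons to $\{\Omega\}$, each with parts of equal size. The parts of $\Sigma_i$ are the *nodes of level $i$*. The *count* of $X\subseteq\Omega$ at a node $v$ is $|X\cap v|$. We call $X$ *balanced* if each count is $|X||v|/n$ rounded up or down. A group preserving the tree preserves the family of balanced sets.

**Lemma 5.1.** *Let $S$ be a normal 2-subgroup of a transitive group $N\le\mathrm{Sym}(\Omega)$. For every tree and every integer $j$ with $\log|S|\le j\le n$, the group $S$ has a balanced base of size $j$.*

**Lemma 5.2.** *Let $\beta(n,j)$ be the number of balanced $j$-sets in a binary tree with $n$ leaves. Then $\beta(n,j)=2^j\beta(n/2,j)$ for $n\ge2$ and $j\le n/2$. For all $j$,*
$$\log\beta(n,j)\le\min\{j+n/3,\ 2n/3\}.$$

The proofs are in Appendices B.3 and B.4.

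These lemmas explain the constant $1/3$. Suppose $N$ is a transitive 2-group, so that it preserves a binary tree. If a balanced base of size $\log|S|$ has trivial setwise stabilizer in $S$, then its $N$-orbit has degeneracy at most $2^{n/3}$. The remaining work is to handle elements of $S$ which permute the base.

## 6 Relation to other works

### 6.1 Symmetry breaking methods

Xie & Smidt (2024) bound the degeneracy by the index of any subgroup in which $S$ has a complement. Our theorems estimate the best such index. The input-dependent sets of Lawrence et al. (2025) have exactly $|S|$ elements. Theorem 3.2 therefore separates the two frameworks by an exponential factor, and Theorem 3.4 shows that the separation is at most exponential.

### 6.2 Permutation groups

Trivially $\delta(N,S)\le[N:S]$. For transitive $S$, Guralnick et al. (2017) prove $[N:S]\le4^{n/\sqrt{\log n}}n^{\log n}$. For intransitive $S$ the index can be superexponential. Theorem 3.2 shows that even $\delta$ has no subexponential bound in general.

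The other closest results concern colorings with trivial stabilizer. Two colors suffice for groups of odd order (Gluck, 1983), three for 2-groups (see Barbieri et al., 2026), and five for solvable groups (Seress, 1996). With the Frattini argument these imply $\delta\le3^n$ for 2-groups and $\delta\le5^n$ in general. We know of no better earlier bounds. The use of many groups of degree 4 to produce $2^{n/4}$ growth, as in Section 7.1, goes back to an example of Neumann (1986) on permutation degrees of quotients.

### 6.3 Combinatorial tools

Definition 3.1 uses Plotkin's $(u\,|\,u+v)$ construction of codes. Lemma 5.1 applies the polyhedral method of Edmonds (1970). In Lemma 5.2, $n^{-1}\log\beta(n,j)$ is the Takagi function at $j/n$, whose maximum $2/3$ is due to Kahane (see Allaart & Kawamura, 2011). The link between this function and evenly split binary trees appears in Coronado et al. (2020).

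## 7 Examples

### 7.1 Graphs built from paths

Let $n=4t$ with $t\ge6$, and take a graph on $t$ vertices with no nontrivial automorphism. Replace each vertex by a path on four vertices. Join two paths completely when the original vertices were adjacent.

When the substituted graph and its complement are both connected, the automorphism group of such a composition is the wreath product (Sabidussi, 1959). So here $S\cong(\mathbb Z/2)^t$ is generated by the $t$ path reversals.

Each reversal is the square of a 4-cycle. These cycles generate $M\cong(\mathbb Z/4)^t$, all of whose involutions lie in $S$. Thus $\delta(M,S)=2^t$, and by Lemma 2.2(b) every $\mathrm{Sym}(n)$-equivariant SBS has degeneracy at least $2^{n/4}$. The normalizer permutes the supports of the reversals, so the $4^t$ ways to pick one vertex from each path attain this bound.

### 7.2 Sixteen points

For $n=16$, the group of Theorem 3.2 consists of the products of an even number of four disjoint double transpositions. It has order 8. Picking three of the four supports and one point in each gives a $\mathrm{Sym}(16)$-equivariant SBS with $256$ elements. Its degeneracy is $32=2^{\nu(16)}$, so it is optimal.

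## 8 Conclusion

Symmetry breaking sets chosen from the symmetry alone can be exponentially redundant, even for graphs, but they never need to be worse than exponential. For nilpotent groups we found the worst case exactly. The main remaining question is whether the exponent $1/3$ is also correct for the symmetric group.

## A Limitations

For $G=\mathrm{Sym}(n)$, we prove only that the exponent lies between $1/3$ and $1/2$. The group $S$ of Theorem 3.2 is the symmetry of an $n$-ary relation, namely the $S$-orbit of the tuple $(1,\dots,n)$. For graph inputs our lower bound is the smaller one of Section 7.1. All our bounds concern the sizes of sets, and we make no claim about training behavior.

## B Proofs

### B.1 Proof of Lemma 2.2

For (a), take $H=\mathrm{Stab}_N(b)$.

For (b), a subgroup $H\le M$ with $H\cap S=1$ satisfies $[N:HS]=[N:MS][M:H(M\cap S)]$. The second claim follows by applying (a) to $M$ and the coset $H\in N/H$, where $H$ is optimal for $(N,S)$.

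For (c), let $M$ be the preimage of an optimal subgroup for $(\pi N,\pi S)$. Then $[N:MS]=\delta(\pi N,\pi S)$ and $M\cap S=S\cap\ker\pi$. Now use both parts of (b).

Applying (c) twice gives (d). ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *Let $A\le\mathbb F_2^m$ have dimension $a$.*

*(i) If $A\cap C(m)=0$, then $A$ has at least $2^a$ images under $W(m)$.*

*(ii) If $A\cap C'(m)=0$, then $A$ has at least $4^a$ images under $W(m)$.*

*Proof.* We prove both claims by induction on $m$. For $m\le1$ we have $a=0$. For odd $m$, delete the leftover coordinate. This map is equivariant, and it preserves the hypothesis and the dimension because both codes contain the corresponding unit vector.

So let $m=2h$. Put $A_0=\{u:(u,0)\in A\}$ and let $A_1$ be the projection of $A$ to the $v$ coordinates. Their dimensions satisfy $a_0+a_1=a$. The number of images of $A$ is the product of two indices:

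- the index $I$ of $\{b:bA_1\subseteq A_0\}$ in $\mathbb F_2^h$;
- the index $J$ in $W(h)$ of the image of the stabilizer of $A$. This image preserves both $A_0$ and $A_1$.

In (ii) we have $A_0=0$ and $A_1\cap C(h)=0$. So $J\ge2^a$ by induction. Also $I\ge2^a$, since $b$ must vanish on the support of $A_1$, which has at least $a$ coordinates.

In (i) we have $A_0\cap C'(h)=0$, so $J\ge4^{a_0}$ by induction. The space $A_0^\perp$ projects onto some $h-a_0$ coordinates, so it contains a word $\lambda$ with at most $a_0$ zeros. Hence $\dim\lambda A_1\ge a_1-a_0$. If $bA_1\subseteq A_0$, then $b$ is orthogonal to $\lambda A_1$. Thus $I\ge2^{a_1-a_0}$ and $IJ\ge2^a$. ∎

Let $m=\lfloor n/2\rfloor$, and let $H\le W(n)=\mathbb F_2^m\rtimes W(m)$ meet $S=C(m)$ trivially. The image of $H$ in $W(m)$ preserves $A=H\cap\mathbb F_2^m$. By (i), it has order at most $|W(m)|/|A|$. Therefore $|H|\le|W(m)|$ and
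$$[W(n):HS]\ge2^{\operatorname{codim}C(m)}.$$
Definition 3.1 gives $\operatorname{codim}C(m)=\lfloor m/2\rfloor+\operatorname{codim}C(\lfloor m/4\rfloor)$, so this codimension is $\nu(n)$. Since $S\le W(n)\le N_G(S)$, Lemma 2.2(b) finishes the proof. ∎

### B.3 Proof of Lemma 5.1

Let $s=\log|S|$. For $Y\subseteq\Omega$, let $r(Y)$ be the logarithm of the index in $S$ of the pointwise stabilizer of $Y$. This function is integer valued and $N$-invariant. It is submodular, because the pointwise stabilizer of $Y\cup Z$ is the intersection of those of $Y$ and $Z$, while that of $Y\cap Z$ contains their product.

For a vector $x$, write $x(Y)=\sum_{i\in Y}x_i$. Number the points and put $w_i=r(\{1,\dots,i\})-r(\{1,\dots,i-1\})$. Then $w(\Omega)=s$, and submodularity gives $w(Y)\le r(Y)$. Averaging over the transitive group $N$ yields $s|Y|/n\le r(Y)$.

It follows that the constant vector $j/n$ lies in the polytope defined by
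$$x(Y)\ge s-r(\Omega\setminus Y)\quad(Y\subseteq\Omega),\qquad \lfloor j|v|/n\rfloor\le x(v)\le\lceil j|v|/n\rceil\quad(v\text{ a node}).$$
Let $x$ be a vertex of this polytope. By submodularity, the sets $Y$ whose inequality is tight at $x$ are closed under union and intersection. Their indicator vectors are therefore spanned by those of a maximal chain among them.

So $x$ is determined by equations with integer right sides, indexed by a chain and by nodes of the tree. Each of these families is laminar, meaning that any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds, 1970; Schrijver, 2003, Theorem 41.11). Thus $x$ is integral, and it is the indicator of a balanced $j$-set $X$. The inequality for $Y=\Omega\setminus X$ gives $r(X)\ge s$, so $X$ is a base. ∎

### B.4 Proof of Lemma 5.2

Taking complements gives $\beta(n,j)=\beta(n,n-j)$. For $j\le n/2$, a balanced set consists of a balanced set of $j$ level-1 nodes and one point in each. This is the recursion.

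The bounds hold for $n=1$. For $n\ge2$ and $j\le n/2$, induction and symmetry give
$$\log\beta(n/2,j)\le\min\{n/3,\ (n/2-j)+n/6\}.$$
Adding $j$ gives both bounds. The case $j>n/2$ follows by symmetry. ∎

### B.5 Proof of Theorem 3.3

Write $\delta=\delta(N,S)$.

**Reduction to transitive 2-groups.** The function $\nu$ is nondecreasing and superadditive. By Lemma 2.2(d) we may assume $N$ is transitive. Then $N$ is the direct product of its Sylow subgroups, and the Sylow $p$-subgroup acts faithfully and transitively on $n_p$ points, where $n_p$ is the $p$-part of $n$. Since $\sum_{p\mid n}n_p\le n$, the same lemma lets us assume $N$ is a $p$-group.

Suppose $p$ is odd. A Sylow $p$-subgroup of $\mathrm{Sym}(n)$ has an elementary abelian subgroup of index $p^{(n/p-1)/(p-1)}$, generated by disjoint $p$-cycles. Subgroups of elementary abelian groups have complements, so this index bounds $\delta$ by Lemma 2.2(b). The bound is $1$ for $n=p$ and $3<2^{\nu(9)}$ for $n=9$. Otherwise $n\ge25$, and
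$$\log\delta\le\tfrac45(n/3-1)\le(5n-27)/16\le\nu(n).$$

It remains to treat $p=2$ and $S\neq1$. Now $n$ and $\delta$ are powers of 2 and $\nu(n)=\lfloor n/3\rfloor$. So it suffices to show $\log\delta\le n/3$.

**Choice of tree.** We build an $N$-invariant binary tree from the bottom. While $S$ acts nontrivially on $\Sigma_{i-1}$, choose $z_i\in S$ inducing a central involution of the group that $N$ induces there. By transitivity it has no fixed node. Its cycles define $\Sigma_i$.

This stops at a level $e\ge1$ whose nodes are the $S$-orbits. Complete the tree using central involutions of the groups induced by $N$. We call the level-1 nodes *pairs*.

Let $N_i$ be the kernel of $N$ on $\Sigma_i$. Put $S_i=S\cap N_i$, $s_i=\log[S_i:S_{i-1}]$ and $s=\log|S|$. Recording which nodes have their children swapped embeds $N_i/N_{i-1}$ in $\mathbb F_2^{\Sigma_i}$.

**Case 1: $s\le n/2^e$.** This includes $e=1$. A balanced base of size $s$ meets each $S$-orbit at most once, so its setwise stabilizer in $S$ is trivial. Hence $\delta\le\beta(n,s)/2^s\le2^{n/3}$.

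**Case 2: $e=2$ and $s>t$, where $t=n/4$.** If $s_1\le t$, take a balanced base of $S_1$ of size $t$. It has one point in each $S$-orbit. An element of $S$ preserving it fixes it pointwise, hence lies in $S_1$, hence is trivial. So $\log\delta\le2t-s<t$.

Otherwise write $s_1=t+u$, so that $s=t+u+s_2$. We use two objects.

First, take a balanced base of $S_1$ of size $s_1$, and order its two points in each of the $u$ orbits where it has two. As before, the stabilizer in $S$ is trivial. There are at most $\beta(t,u)4^{t-u}8^u$ images. By Lemma 5.2,
$$\log\delta\le4t/3+u-s_2.$$

Second, take one point in every pair, together with a balanced base of size $s_2\le t$ for the action of $S$ on pairs. The second part forces a stabilizing element of $S$ into $S_1$, and the first then forces it to be trivial. There are at most $4^t\beta(2t,s_2)=4^t2^{s_2}\beta(t,s_2)$ images, so
$$\log\delta\le4t/3+s_2-u.$$
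The average of the two bounds is $n/3$.

**Case 3: $e\ge4$.** As $N_1$ is elementary abelian, Lemma 2.2(b) gives, for any $e$,
$$\log\delta\le\log[N:N_1S]=\sum_{i\ge2}\bigl(\log[N_i:N_{i-1}]-s_i\bigr).\tag{1}$$
For $i=2,3$, conjugation by $z_{i+1}$ swaps the coordinates of $\mathbb F_2^{\Sigma_i}$ in twos. So the linear map $x\mapsto x+z_{i+1}x$ has a kernel of dimension $|\Sigma_i|/2$. Since $S$ is normal, this commutator map sends $N_i/N_{i-1}$ into the image of $S_i$.

The terms $i=2,3$ of (1) are therefore at most $n/8$ and $n/16$. The other terms sum to less than $n/8$. Hence $\log\delta<5n/16$.

**Case 4: $e=3$.** Let $q=n/8$. We must show $\log\delta\le8q/3$.

Bars denote the action on pairs. View the four pairs in each $S$-orbit as the vertices of a square whose diagonals are the level-2 nodes. Then $\bar S\le\bar N_3\le D^q$, where $D$ is the dihedral group of order 8. On each square, $\bar S$ induces a transitive subgroup of $D$. Its type is the same for all squares because $N$ is transitive.

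Let $X$ be a balanced base of $S_1$ of size $s_1$, and let $\bar X$ be the set of $s_1$ pairs it meets. Elements preserving $\bar X$ move $X$ in at most $|S_1|$ ways. So Lemma 2.2(a) gives
$$\delta\le[\bar N:\bar H]/|\bar S|\quad\text{whenever }\bar H\le\bar N\text{ preserves }\bar X\text{ and }\bar H\cap\bar S=1.\tag{2}$$

*Case 4a: $\bar S$ induces $D$.* Let $Z=\bar S\cap Z(D)^q$ have order $2^\zeta$. Let $U$ and $V$ be the images of $\bar N_3$ and $\bar S$ in $(D/Z(D))^q=(\mathbb F_2^2)^q$. Commutation is a bilinear map $U\times V\to Z$, given by the symplectic form in each of the $q$ planes.

Extend scalars to an infinite field. Since $V$ projects onto every plane, two generic vectors $w,w'$ of the extended $V$ are independent in every plane. Then $x\mapsto([x,w],[x,w'])$ is injective, so $\dim U\le2\zeta$. Hence $|\bar N_3|\le2^{q+2\zeta}$. Also $[N:N_3]<2^q$, so (1) gives
$$\log\delta\le2q+\zeta.$$

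For a second bound, note that every set of vertices of a square is preserved by a reflection. Choosing one in each square gives a group $R\cong\mathbb F_2^q$ which preserves $\bar X$ and meets $Z$ trivially. Thus $|R\cap\bar S|\le|\bar S|/2^\zeta$. Let $R_0$ be a complement of $R\cap\bar S$ in $R$.

The full automorphism group of the tree on the $4q$ pairs has order $2^{4q-1}$. So $\bar H=\bar N\cap R_0$ has index at most $2^{4q}/|R_0|$ in $\bar N$. Now (2) gives
$$\log\delta\le3q-\zeta.$$
The average of the two bounds is $5q/2$.

*Case 4b: $\bar S$ induces a regular group.* No nonidentity element of this group preserves a set of one or three vertices.

Suppose $s_1\le q$ or $s_1\ge3q$. Then the counts of the squares all lie in $\{0,1\}$ or all lie in $\{3,4\}$. Mark a vertex in each square with count 0 or 4. The marked set $\bar X$ has trivial stabilizer in $\bar S$. It is determined by the set of squares with the larger count, which is balanced, and one vertex per square. By Lemma 5.2 and (2), $\log\delta\le2q/3+2q$.

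Now suppose $q<s_1<3q$. The counts all lie in $\{1,2\}$ or all lie in $\{2,3\}$. By balance, $\bar X$ is an edge in each square with count 2. If the regular group is cyclic, no nonidentity element preserves an edge. Then $X$ has trivial stabilizer in $S$ and $\delta\le\beta(n,s_1)/2^{s_1}\le2^{n/3}$.

The remaining possibility is the Klein group, consisting of the identity, the half turn and the two edge reflections. Let $J$ be the set of squares with count 2, and put $y=|J|$. We pass from $\bar N$ to a subgroup in four successive steps.

1. Centralize $\bar z_3$. Its conjugates lie in $\bar z_3\bar S_2$ by the choice of $z_3$, so the index is at most $2^{s_2}$.
2. Preserve each square in $J$. Above these squares there are at most $y$ nodes of level 4 and fewer than $q/2$ higher nodes. So the index is at most $2^{y+q/2}$.
3. Preserve $\bar X$. On each square, $\bar z_3$ is an edge reflection, which preserves exactly two edges. After steps 1 and 2, the edge of $\bar X$ in a square of $J$ therefore has at most two images. Each other square has four possibilities. So the index is at most $2^y4^{q-y}$.
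4. The stabilizer of $\bar X$ in $\bar S$ is a subspace of $\mathbb F_2^J$, recording which edges are reversed. It meets $\bar S_2$ trivially, because $\bar S_2$ acts by half turns. So it has dimension $d\le s_3$, and it projects injectively to some $d$ squares. Fix the endpoints of the edges in those squares. The index is at most $2^{s_3}$.

The resulting subgroup satisfies the hypotheses of (2) and has index at most $2^{s_2+s_3+5q/2}$. Hence $\log\delta\le5q/2$.

This proves the bound in all cases. Theorem 3.2 with $G=W(n)$ shows that it is attained. ∎

### B.6 Proof of Theorem 3.4

Take a counterexample with $n$ least, and then with $|N|$ least. Clearly $S\ne1$. By Lemma 2.2(d), $N$ is transitive. If $M$ is the normalizer in $N$ of a Sylow subgroup of $S$, the Frattini argument gives $MS=N$. Lemma 2.2(b) and minimality then force $M=N$. So $S$ is nilpotent.

Choose an unrefinable chain $\Sigma_0,\dots,\Sigma_e$ of $N$-invariant partitions from the singletons to the $S$-orbits. If $S$ is not a 2-group, let it pass through the orbits of a nontrivial Sylow subgroup of odd order. Adding $\{\Omega\}$ if necessary makes this a tree. Let $S_i$ be the kernel of $S$ on $\Sigma_i$, and let $c_i$ be the number of children of a node of level $i$.

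For $1\le i\le e$, the stabilizer in $N$ of such a node is primitive on its children. The stabilizer in $S$ induces a transitive nilpotent normal subgroup there. The center of this subgroup is normal in a primitive group, hence transitive. So the subgroup is regular and abelian, and by primitivity $c_i$ is a prime power.

By Lemma 2.2(c) and minimality, we reach a contradiction once we find $1\le i\le e$ with
$$\log\delta(N,S_i)\le(n-|\Sigma_i|)/2.\tag{3}$$

**Case 1: $c_1\ge3$.** Let $c=c_1$ be a power of $p$, and put $m=n/c$. The $p$-group $S_1$ acts semiregularly on each level-1 node. Choose points one at a time, each moved by the pointwise stabilizer in $S_1$ of the earlier ones. This gives a base of $k$ points in distinct nodes, with $|S_1|\ge p^k$. Its setwise stabilizer in $S_1$ is trivial, so
$$\delta(N,S_1)\le\binom mk(c/p)^k\le(1+c/p)^m.$$
For $c=3$ and $c\ge5$ we have $1+c/p\le2^{(c-1)/2}$, which gives (3).

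For $c=4$, extending the base to one point per node also gives $\delta(N,S_1)\le4^m/2^k$. Multiplying by the first bound gives $\delta(N,S_1)^2\le\binom mk4^m\le8^m$. This is again (3).

**Case 2: $c_1=2$.** Then $S$ is a 2-group. Let $\ell\le e$ be largest with $c_1=\dots=c_\ell=2$.

Call a base $X$ of $S_1$ *admissible* if it has at most one point per pair, and if the children of any node of level at most $\min(\ell+1,e)$ have counts differing by at most one. Lemma 5.1 gives a balanced, hence admissible, base of size $s_1=\log|S_1|$.

Given an admissible $X$, mark one child of largest count at every node of levels $2,\dots,\ell$. An element of $S_\ell$ preserving the marks fixes every pair. So the marked set $b$ has trivial stabilizer in $S_\ell$.

The marks, together with the list of counts on $\Sigma_\ell$, determine which pairs meet $X$. Let $\omega$ be the number of $N$-images of this list. There are $n/2-|\Sigma_\ell|$ nodes at which a child is marked, so
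$$\log|\mathrm{Orb}_N(b)|\le n/2-|\Sigma_\ell|+|X|+\log\omega.\tag{4}$$
If $\ell=e$, the balanced base has $\omega\le2^{|\Sigma_\ell|}$. Then $\log\delta(N,S)\le n/2$, a contradiction.

So $\ell<e$, and $c=c_{\ell+1}\ge4$ is a power of 2. Call the nodes of level $\ell+1$ *cells*. Let there be $q$ cells, each containing $f$ pairs. Then $f$ is even and $|\Sigma_\ell|=cq$.

In a cell of odd count, the children of larger count form a set of odd size. No nonidentity element of a regular 2-group preserves such a set. So if all cells have odd count, $b$ has trivial stabilizer in $S_{\ell+1}$. There are at most $2^{c-2}$ sets of a given odd size $j$, because $j\ne c-j$ and there are $2^{c-1}$ odd sets in all.

By (4), inequality (3) for $i=\ell+1$ follows if we can break $S_{\ell+1}$ with
$$E:=|X|-s_1+\log\omega\le(c-\tfrac12)q.$$

Start with the balanced base. For some $k<f$, it has count $k+1$ in $y$ cells and count $k$ in the others. We can add a point to any cell of count less than $f$ and stay admissible, by always descending to a child of least count. There are three possibilities.

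- If $k$ is even, raise every cell to count $k+1$. Then $E\le q+(c-2)q$.
- If $k$ is odd and $k<f-1$, there are two options. Raising just the $y$ cells to count $k+2$ gives $E\le y+(c-1)q$, allowing $2^q$ positions for those cells. Raising all cells to count $k+2$ gives $E\le2q-y+(c-2)q$. The average is $(c-\frac12)q$, so one option works.
- If $k=f-1$, add no points, but mark one child in each cell of count $f$. The stabilizer in $S_{\ell+1}$ is again trivial. Including these marks in the list gives $\omega\le(2c)^q$, so $E\le(c-1)q$.

In each case (3) holds, which is the final contradiction. ∎

### B.7 Proof of Corollary 4.1

Let $N=N_G(S,K)$ and $M=N_G(S)\cap N_G(K)$. As Xie and Smidt observe, $N=SM$, since each element of $N$ conjugates $K$ to the same subgroup as some element of $S$ does.

Choose $H\le M$ attaining $\delta(M,M\cap S)$. Then $H\cap S=1$ and $H$ normalizes $K$. So $L=HK$ is a subgroup with $L\cap S=K$.

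Put $P=N/L\subseteq G/L$. For $g\in N$, the stabilizer of $gL$ in $S$ is $gKg^{-1}$, an $S$-conjugate of $K$. Hence $P$ is an exact $G$-equivariant $K$-partial SBS. Its degeneracy is
$$\frac{|P|}{[S:K]}=\frac{|N|}{|H||S|}=\frac{|M|}{|H||M\cap S|}=\delta(M,M\cap S).$$
Theorems 3.3 and 3.4 bound this as claimed. ∎
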